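# Sequence Capacity of Hopfield Neural Networks with Hidden Units

Claude

*Autonomous unpublished manuscript*

A synchronous Hopfield network of $N$ binary units can have an orbit of length $2^N$, but the content of that orbit cannot be chosen freely. We determine how long a freely chosen sequence can be when it is displayed on $M$ visible units and the other units are hidden. For noise-free dynamics, unrestricted real weights, and $M\le N/\log N$, the maximal length is of order $N^3/M^2$. The upper bound comes from a counting law: for $N\log^2N\le T\le N^3$, the networks of size $N$ have $2^{\Theta(\sqrt{N^3T})}$ distinct trajectories of length $T$. The lower bound comes from an explicit network that reads out the binary digits of its own weights. If $M=o(N)$ and each pattern may be held for an exponentially long time, the maximal length rises to $(1+o(1))N^3/M$. In that regime, asymptotically all the information in the update rule can be expressed as output.

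## 1 Introduction

A circuit that drives a learned behavior has to produce the particular sequence that the behavior requires. One way to do this separates timekeeping from content: a recurrent index network runs through a fixed series of states, and readout units translate each state into an output. The chain-like activity in the songbird nucleus HVC is often interpreted in this way (Hahnloser, Kozhevnikov, & Fee, 2002). A chain of $N$ units can drive any output, but only for $N$ steps.

Timekeeping itself can be far more economical. Muscinelli, Gerstner, and Brea (2017) constructed Hopfield networks whose orbit visits all $2^N$ states (see also Chvátal & Goldsmith, 2012). Kumar, Khina, Mallmann-Trenn, and Natale (2026) obtained many noise-tolerant cycles of superpolynomial length. As Muscinelli et al. pointed out, however, a long orbit does not make arbitrary long outputs available. A threshold readout of a fixed network of $N$ units can realize all binary sequences of length $T$ only if $T\le N+1$.

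The alternative is to store the content in the recurrent weights. If all units are visible, each one solves a perceptron problem, and a random sequence can have about $2N$ patterns, or two bits per synapse (Cover, 1965; Gardner, 1988). Hidden units enlarge the set of sequences that can be learned (Brea, Senn, & Pfister, 2013). They also invalidate the perceptron calculation, because the inputs to each unit now depend on the weights.

For one visible unit, earlier bounds leave a polynomial gap. Any automaton with $m$ states can be simulated by $O(\sqrt m)$ threshold units (Indyk, 1995; Horne & Hush, 1996), which gives arbitrary sequences of order $N^2$ symbols. Feedforward threshold circuits hold a logarithmic factor more (Lupanov, 1973). In the other direction, there are $2^{(1+o(1))N^3}$ update rules (Zuev, 1989; Baldi & Vershynin, 2018), so counting limits the length to about $N^3$ (compare Alon, Dewdney, & Ott, 1991). To our knowledge, neither the correct power of $N$ nor the dependence on the number of visible units was known.

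How long, then, can a prescribed sequence be? We prove that for noise-free dynamics, real weights, and $M\le N/\log N$ visible units, the answer is of order $N^3/M^2$. Counting update rules would suggest $N^3/M$. The extra factor $1/M$ is the price of showing a new pattern at every step, and for $M=o(N)$ it disappears when the output may be exponentially slow. In that case we find the capacity with its exact leading constant.

## 2 Results

The state of the network is $x(t)\in\{-1,1\}^N$, and all units are updated together:

$$x_i(t+1)=\operatorname{sign}\Big(\sum_{j=1}^N w_{ij}x_j(t)\Big),\qquad \operatorname{sign}(0)=1. \tag{2.1}$$

The weights are arbitrary real numbers, and self-couplings are allowed. This is the model of Muscinelli et al. (2017). The first $M$ units are visible.

A *target* of length $T$ is a list $y(1),\dots,y(T)$ of patterns in $\{-1,1\}^M$. A network *produces* the target if, from some initial state, its visible units show $y(t)$ at time $t$ for $1\le t\le T$. The *capacity* $T^\star(N,M)$ is the largest $T$ such that every target of length $T$ is produced by some network of $N$ units.

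Throughout, logarithms have base 2, $N$ is sufficiently large, and $c$ and $C$ denote positive absolute constants.

**Theorem 1.** *For $1\le M\le N/\log N$,*

$$c\,\frac{N^3}{M^2}\le T^\star(N,M)\le C\,\frac{N^3}{M^2}. \tag{2.2}$$

*If $M=o(N/\log N)$, the two constants can be replaced by $1/27-o(1)$ and $4+o(1)$. For $N/\log N<M\le N/2$, the lower bound still holds, and the upper bound holds with an additional factor $\log(2N/M)$.*

We first explain the upper bound, then the construction, and then the roles of precision and speed. The key lemma is proved in the main text and the remaining proofs are in the appendix.

**2.1 Trajectories Obey a Square-Root Law.** Let $R(N,T)$ be the number of distinct trajectories $x(1),\dots,x(T)$, taken over all weights and initial states.

**Theorem 2.** *For $T\ge N$,*

$$\log R(N,T)\le 2\sqrt{N^3T}+CN^2\log N, \tag{2.3}$$

$$\log R(N,T)\le \min\Big\{C\sqrt{N^3T\log(2T/N)},\ N^3\Big\}, \tag{2.4}$$

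$$\log R(N,T)\ge c\min\big\{\sqrt{N^3T},\ N^3\big\}. \tag{2.5}$$

*In particular, $\log R(N,T)=\Theta(\sqrt{N^3T})$ for $N\log^2N\le T\le N^3$.*

For comparison, Cover's theorem allows $N$ perceptrons with $T$ fixed inputs to carry $O(N^2\log(2T/N))$ bits. Recurrence turns this logarithmic growth in $T$ into square-root growth.

To prove equation 2.3, we give every trajectory a short description. We write down the states at $k$ random times, which costs $kN$ bits. This one sample serves all units. For each unit, we then record approximate values of its input at about $N$ well-chosen sampled states. The next lemma shows that these values determine the unit's response at most other times.

**Lemma 1.** *Let $v,z_1,\dots,z_T\in\mathbb R^d$ with $v\cdot z_t\ne0$ for all $t$. One can assign to every nonempty $S\subseteq\{1,\dots,T\}$ a subset $J(S)\subseteq S$ of at most $d$ elements with the following property. Call $t$ certified by $S$ if $(v'\cdot z_t)/(v\cdot z_t)>0$ for every $v'$ satisfying*

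$$\Big|\frac{v'\cdot z_s}{v\cdot z_s}-1\Big|\le\frac1{2d}\qquad\text{for all } s\in J(S). \tag{2.6}$$

*If $S$ is a uniformly random set of $k$ elements, $1\le k\le T$, then the expected number of uncertified times is at most $dT/(k+1)$.*

**Proof.** Put $p_t=z_t/(v\cdot z_t)$, so that $v\cdot p_t=1$. Among the subsets of $S$ that index a basis of $\operatorname{span}\{p_s:s\in S\}$, let $J(S)$ be the one whose parallelepiped has the largest volume. Ties are broken by a fixed ordering of all subsets.

Suppose that $t\in S$ or $t\notin J(S\cup\{t\})$. In both cases $J(S\cup\{t\})=J(S)$, and so

$$p_t=\sum_{s\in J(S)}\lambda_sp_s .$$

Replacing $p_s$ by $p_t$ multiplies the volume by $|\lambda_s|$, so maximality gives $|\lambda_s|\le1$. Taking the scalar product with $v$ gives $\sum_s\lambda_s=1$. If $v'$ satisfies equation 2.6, then

$$v'\cdot p_t=1+\sum_{s\in J(S)}\lambda_s(v'\cdot p_s-1)\ge\tfrac12 .$$

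Thus $t$ is certified.

Now draw $S$ uniformly and draw $t$ uniformly outside $S$. Given $S\cup\{t\}$, the element $t$ is uniform among its $k+1$ members. It therefore lies in $J(S\cup\{t\})$ with probability at most $d/(k+1)$. ∎

A decoder can now replay the trajectory step by step. It needs one additional bit whenever the recorded values leave an update undetermined, and it can recognize these occasions by itself. There are at most about $N^2T/k$ of them. Balancing this number against $kN$ gives the leading term of equation 2.3.

The leave-one-out step is the sampling argument of Clarkson (1995). Bases of maximal volume are classical and are also known as barycentric spanners (Awerbuch & Kleinberg, 2008). Inferring labels from additional information about a sample is the idea behind the inference dimension of Kane, Lovett, Moran, and Zhang (2017).

**2.2 Construction of Networks with a Prescribed Output.** The matching lower bound stores the target in the binary digits of the weights.

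**Lemma 2.** *Let $n$ be a sufficiently large multiple of $2M$, and let $1\le B\le n$. Every target of length $n^2B/M$ is produced, on a periodic orbit, by a network with*

$$n+2(M+1)B+2M+(\log n)^{O(1)} \tag{2.7}$$

*units and integer weights of magnitude at most $n^22^B$.*

The network contains a fully connected pool of $n$ units whose weights $u_{ij}$ are $B$-bit integers. The pool is divided into $2M$ banks of $m=n/(2M)$ units, and each bank has a register of $B$ units. When $j$ is the only active pool unit, unit $i$ receives the input $u_{ij}$ and can compare it with the number in its register. A series of comparisons reveals the digits of $u_{ij}$, as in algorithm 1.

**Algorithm 1: Reading the Weights.**

```
for a = 0, ..., m−1 and j = 0, ..., n−1 do
    clear all registers
    for k = 1, ..., B do
        make j the only active pool unit
        in every bank in parallel, with i the a-th unit of the bank:
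            unit i fires if u_ij ≥ register + 2^(B−k)
            if it fires, add 2^(B−k) to the register
            send the result to a visible unit
```

Each comparison takes two time steps, so two banks alternate to drive one visible unit. The $2M$ registers must all fit into the network, which restricts $B$ to order $N/M$. The network then holds order $N^3/M$ bits and emits $M$ of them per step. Theorem 2 shows that for $M\le N/\log N$, no other mechanism does better by more than a constant factor.

The comparison loop is a successive-approximation converter. Extracting digits from weights is a known technique for analog units (Siegelmann & Sontag, 1994; Bartlett, Maiorov, & Meir, 1998). Binary units cannot hold an analog remainder, which is why the registers are needed.

**2.3 Precision of the Weights.** Let $T_b^\star(N,M)$ be the capacity when the weights must be integers of magnitude at most $2^b$.

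**Theorem 3.** *For $M\le N/\log N$ and integer $b\ge4\log N$,*

$$T_b^\star(N,M)=\Theta\Big(\frac{N^2}{M}\min\Big\{b,\frac NM\Big\}\Big). \tag{2.8}$$

*If $b/\log N\to\infty$ and $bM/N\to0$, then $T_b^\star(N,M)=(1+o(1))N^2b/M$.*

In the second regime, almost every bit of almost every synapse becomes a bit of output. Beyond $N/M$ bits per synapse, further precision gains at most a constant factor. For a single visible unit, weights with an exponential dynamic range are both necessary and sufficient for a capacity of order $N^3$.

**2.4 Slow Sequences Use the Whole Network.** A network produces a target with *dwell time* $\tau$ if it shows each pattern for exactly $\tau$ consecutive steps. Let $T^\star_{\rm slow}(N,M)$ be the largest $T$ for which there is a $\tau$ such that every target of length $T$ can be produced with dwell time $\tau$.

**Theorem 4.** *If $M=o(N)$, then*

$$T^\star_{\rm slow}(N,M)=(1+o(1))\,\frac{N^3}{M}. \tag{2.9}$$

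*The lower bound is attained with a dwell time exponential in $N$.*

To reach the constant 1, almost every unit must contribute $(1-o(1))N^2$ bits, which is all the information that a threshold function contains. We therefore use the same units twice. Through strong weights, they form a counter that runs through exponentially many states. Through weak weights, each unit carries an arbitrary threshold function of the others.

A small controller briefly cancels the strong input to one unit, which then reveals the value of its function at the current counter state. Sums of these values identify the function. Not every string of sums occurs, but after a common mask is applied, every block of the target is close to one that does. The mask and the remaining corrections fit into a small table.

## 3 Discussion

We have determined the order of the sequence capacity of synchronous Hopfield networks with $M\le N/\log N$ visible units. Hidden units raise the usable information from two bits per synapse to order $N/M$ bits per synapse. The upper bound is not caused by a few difficult targets. At most a fraction $R(N,T)2^{-MT}$ of all targets can be produced, and this fraction vanishes once $T$ exceeds a sufficiently large multiple of $N^3/M^2$.

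**3.1 Remaining Gaps.** The constant in theorem 1 is not determined. For $N/\log N<M\le N/2$, our bounds also differ by a factor $\log(2N/M)$, which is $O(\log\log N)$. We do not know whether the exponential dwell time in theorem 4 is necessary for the constant 1.

**3.2 Noise and Other Approaches.** The constructions assume noise-free updates and weights that are set exactly, and we give no learning rule. They describe the limits of the model and are not proposed as biological mechanisms. Theorem 3 quantifies what is lost when synapses are less precise. The attracting cycles of Kumar et al. (2026) make the opposite trade: they tolerate strong noise, but their content is not freely prescribed.

The table used for theorem 4 also bears on the simulation of automata. Storing a transition table in it, and the current state in the controller, simulates any $m$-state automaton with binary input and output on $O((m\log m)^{1/3})$ units. Each input symbol takes a polynomial number of steps. When such a delay is allowed, the counting bound of Alon et al. (1991) is therefore attained.

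## Appendix: Proofs of the Theorems

**A.1 Upper Bounds on the Number of Trajectories.** Put $d=N+1$, and extend each state $x$ to $z=(x,1)$.

The number of threshold functions on $\{-1,1\}^N$ is at most

$$2\sum_{k\le N}\binom{2^N-1}{k}\le2\,(e2^N/N)^N\le2^{N^2-1}$$

(Cover, 1965). There are thus at most $2^{N^3}$ pairs of an update rule and an initial state, and $\log R\le N^3$. Trivially, also $\log R\le NT$.

*Proof of equation 2.3.* By the two bounds just given, we may assume $d\le T\le N^3$. Fix a network and a trajectory, and let $F_i$ be the update function of unit $i$.

We first normalize the weights, following Muroga, Toda, and Takasu (1961). Consider the polyhedron of vectors $v\in\mathbb R^d$ such that $F_i(x)\,v\cdot z\ge1$ for all states $x$. It is nonempty: add a small positive bias to the weights and rescale. It contains no line, so it has a vertex $v_i$. Cramer's rule and Hadamard's inequality bound each coordinate of $v_i$ by $d^{d/2}$. Hence

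$$F_i(x)=\operatorname{sign}(v_i\cdot z),\qquad 1\le|v_i\cdot z|\le d^{\,d}\qquad\text{for all }x. \tag{A.1}$$

Apply lemma 1 to each $v_i$ and to $z(1),\dots,z(T)$, with $k=\lfloor\sqrt{dT}\rfloor$. Write $J_i(S)$ for the resulting subsets. By linearity of expectation, there is a single set $S$ of $k$ times for which at most $NdT/(k+1)$ pairs $(t,i)$ are uncertified.

Put $q=1+1/(2d)$. The description of the trajectory has three parts.

1. The initial state and the list of the $k$ sampled states. This takes $(k+1)N$ bits.
2. A *record* for each unit $i$. For each $s\in J_i(S)$, it gives the position of $x(s)$ in the list, the sign of $v_i\cdot z(s)$, and the integer $\ell$ with $q^\ell\le|v_i\cdot z(s)|<q^{\ell+1}$. By equation A.1, $\ell$ has $O(d^2\log d)$ possible values. All records together take $O(N^2\log N)$ bits.
3. The values $x_i(t+1)$ for all undecided pairs $(t,i)$, ordered by $t$ and then by $i$. A pair is *decided* if all vectors $v'$ consistent with the record of unit $i$ give $v'\cdot z(t)$ the same strict sign.

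Suppose the decoder has recovered $x(t)$. From parts 1 and 2, it can tell which pairs $(t,i)$ are decided. For those pairs, the common sign equals $x_i(t+1)$, because $v_i$ is consistent with its own record. It reads the other values from part 3. The description therefore determines the trajectory.

Every vector consistent with a record satisfies equation 2.6, so certified pairs are decided. After padding the parts to fixed lengths, we obtain

$$\log R\le kN+\frac{NdT}{k+1}+O(N^2\log N)\le2N\sqrt{dT}+O(N^2\log N).$$

Since $T\le N^3$, replacing $d$ by $N$ changes the first term by $O(N^2)$. This proves equation 2.3.

*Proof of equation 2.4.* Here we use sample compression in the sense of Littlestone and Warmuth (1986). We may assume $u=T/d\ge2$, since otherwise $\log R\le NT$ suffices. Put $k=\lfloor d\sqrt{u\log 2u}\rfloor$, so that $d\le k\le T$. Extend the trajectory by one step.

For a set $S$ of times, let $v_i(S)$ be the unique vector of least norm with $x_i(s+1)\,v\cdot z(s)\ge1$ for all $s\in S$. By the optimality conditions and Carathéodory's theorem, it is a nonnegative combination of at most $d$ tight constraint vectors. Deleting any other constraint leaves it unchanged.

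Thus, if $v_i(S)$ predicts $x_i(t+1)$ wrongly, then $t\notin S$ and $t$ is one of at most $d$ distinguished elements of $S\cup\{t\}$. As in lemma 1, some $S$ of size $k$ gives at most $E=NdT/(k+1)$ wrong predictions in total.

The trajectory is determined by its initial state, the sampled states with their successors, and the set of wrong pairs $(t,i)$. Since $E\le NT$, there are at most $(eNT/E)^E$ such sets. Therefore

$$\log R\le N+2kN+E\log\frac{e(k+1)}{d}=O\big(N^2\sqrt{u\log2u}\big).\qquad∎$$

**A.2 Proof of Lemma 2.** We use units with values in $\{0,1\}$ and updates $H(\sum_j\alpha_{ij}s_j-\theta_i)$. The coefficients are integers, and $H(h)$ is 1 for $h\ge0$ and 0 otherwise. Under the substitution $x=2s-1$, this update becomes

$$\operatorname{sign}\Big(\sum_j\alpha_{ij}x_j+\sum_j\alpha_{ij}-2\theta_i+1\Big). \tag{A.2}$$

One additional self-exciting unit, started at $+1$, supplies all the biases. Such a network is therefore of the form of equation 2.1.

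*The clock.* Let $m=n/(2M)$ and $P=2Bmn=n^2B/M$. Write each time $t$ modulo $P$ as

$$t=2B\,\big(n\,a(t)+j(t)\big)+p(t),\qquad 0\le a<m,\quad 0\le j<n,\quad 0\le p<2B .$$

We need the following fact. If a Boolean circuit of size $(\log n)^{O(1)}$ computes a signal $g(t)$ from the binary digits of $t \bmod P$, then $(\log n)^{O(1)}$ units can display $g(t)$ at time $t$.

To see this, realize each gate by a unit, and insert delay units so that the circuits are layered. For a suitable $D=(\log n)^{O(1)}$, the map $t\mapsto t+D \bmod P$ has a layered circuit of depth exactly $D$. Identify its output layer with its input layer, and start layer $l$ with the values it takes on the input $-l \bmod P$. The input layer then holds $t\bmod P$ at every time $t$. Finally, attach a layered circuit of depth $D'$ that computes $g(t+D')$, and initialize it in the same way.

We use the clock to supply the following signals.

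- A unit $\omega(t)$ that is active when $t$ is odd.
- Two lines for each binary digit of $j(t+1)$, one for each value of the digit. They are active only at odd $t$.
- Two such lines for each binary digit of $a(t)$. They are active only at even $t$.
- Phase units $\pi_0,\dots,\pi_{2B-1}$, where $\pi_p(t)=1$ exactly when $p(t)=p$. These are $2B$ additional units, each a conjunction over clock signals showing the digits of $p(t+1)$.

Number the pool units $0,\dots,n-1$. Unit $i$ has a bank $\beta_i\in\{1,\dots,2M\}$ and a position $a_i\in\{0,\dots,m-1\}$ in that bank. Let $\mu_i(t)$ count the active lines that disagree with the digits of $i$ (first kind) or of $a_i$ (second kind). This is a fixed sum of clock units. It vanishes exactly when $t$ is odd and $i=j(t+1)$, or when $t$ is even and $a_i=a(t)$.

*Pool and registers.* Denote the pool units by $s_i$ and the register units by $r_{\beta k}$, $1\le k\le B$. Put $\sigma_\beta=\sum_{i:\beta_i=\beta}s_i$ and $G=n2^B$. For arbitrary integers $0\le u_{il}<2^B$, define

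$$s_i(t+1)=H\Big(\sum_l u_{il}s_l-\sum_{k=1}^B2^{B-k}(r_{\beta_ik}+\pi_{2k-2})+G(\omega-2\mu_i)\Big), \tag{A.3}$$

$$r_{\beta k}(t+1)=H\big(2r_{\beta k}+\sigma_\beta+\pi_{2k-1}-4\pi_{2B-1}-2\big), \tag{A.4}$$

where the right-hand sides are evaluated at time $t$. Both sums in equation A.3 lie in $[0,G)$. Unit $i$ is therefore switched off whenever $\mu_i\ge1$, and it is switched on whenever $\mu_i=0$ and $t$ is odd.

Start at $t=0$ with empty registers and with unit 0 as the only active pool unit. We claim that whenever $p(t)=2k-2$, two statements hold:

- The only active pool unit is $j=j(t)$.
- The register of each bank holds the $k-1$ leading digits of $u_{ij}$, followed by zeros, where $i$ is the unit at position $a(t)$ in that bank.

Assume this at time $t$. For each such $i$, equation A.3 compares $u_{ij}$ with the register value plus $2^{B-k}$. Hence $s_i(t+1)$ is the $k$th digit of $u_{ij}$, and all other pool units are off. In particular, $\sigma_\beta\le1$ at both times.

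By equation A.4, the registers do not change in this step. In the next step, if $k<B$, the unit $r_{\beta k}$ copies $\sigma_\beta$ and the other register units keep their values. If $k=B$, all registers are cleared. In the same step, $j(t+2)$ becomes the only active pool unit. This proves the claim by induction.

It follows that the $MP=n^2B$ values $\sigma_\beta(t)$, for odd $t$ in one period, are exactly the digits of the $u_{ij}$. Each digit appears once, so these values can be prescribed independently.

*Output.* For $1\le\nu\le M$, add a delay unit $\delta_\nu$ and a visible unit $y_\nu$ with

$$\delta_\nu(t+1)=H(\sigma_{2\nu}+\omega-2),\qquad y_\nu(t+1)=H(\sigma_{2\nu-1}+\omega+2\delta_\nu-2).$$

For odd $t$, we get $y_\nu(t+1)=\sigma_{2\nu-1}(t)$ and $y_\nu(t+2)=\sigma_{2\nu}(t)$. From time 2 on, the state repeats every $P$ steps, and the visible units show any chosen target of length $P$.

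The number of units is given by equation 2.7. The weights, including the biases in equation A.2, are $O(n2^B\log n)$, which is at most $n^22^B$ for large $n$. ∎

**A.3 Completion of Theorems 1 to 3.** Unused units can always be added to a network, so it is enough to use at most $N$ units.

*Lower bound in theorem 1.* For $M\le N/100$, apply lemma 2 with $B=\lfloor N/(6M+6)\rfloor$. Take $n$ to be the largest multiple of $2M$ for which the network fits. Then $n\ge N/2$ and $B\ge N/(24M)$, so $T^\star\ge cN^3/M^2$.

If $M=o(N)$, then $n\ge(2/3-o(1))N$ and $B\to\infty$. This gives

$$T^\star\ge\Big(\frac2{27}-o(1)\Big)\frac{N^3}{M(M+1)}\ge\Big(\frac1{27}-o(1)\Big)\frac{N^3}{M^2}.$$

For $N/100<M\le N/2$, let the visible units read from a ring of $N-M-1$ units with one active unit at a time. This gives $T^\star\ge N/2-1\ge cN^3/M^2$.

*Upper bound in theorem 1.* We may assume $T=T^\star\ge N$. Distinct targets require distinct trajectories, so $MT\le\log R(N,T)$. With $T=\lambda N^3/M^2$, equation 2.3 gives

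$$\lambda\le2\sqrt\lambda+CM\log N/N .$$

Thus $\lambda=O(1)$ for $M\le N/\log N$, and $\lambda\le4+o(1)$ for $M=o(N/\log N)$.

For general $M$, put $u=T/N$. Equation 2.4 gives $u/\log2u\le C^2(N/M)^2$, and hence $u=O\big((N/M)^2\log(2N/M)\big)$.

*Equation 2.5.* Let $M=\lfloor c'\sqrt{N^3/T}\rfloor$, where $c'=\min\{\sqrt c,1/2\}$ and $c$ is the constant in theorem 1. If $M\ge1$, every target of length $T$ on $M$ units is produced, so $\log R\ge MT\ge\frac{c'}2\sqrt{N^3T}$. If $M=0$, then $T>c'^2N^3$, and $\log R\ge\min\{T,T^\star(N,1)\}\ge c'^2N^3$.

*Theorem 3.* Counting weight matrices and initial states gives $MT_b^\star\le N^2(b+2)+N$. Together with theorem 1, this proves both upper bounds.

For the lower bounds, apply lemma 2 with

$$B=\min\big\{b-\lceil2\log N\rceil,\ \lfloor N/(6M+6)\rfloor\big\}$$

and with $n$ as large as possible. The weights are then at most $2^b$, while $n\ge N/2$ and $B=\Omega(\min\{b,N/M\})$. If $b/\log N\to\infty$ and $bM/N\to0$, then $B=(1-o(1))b$ and $n=(1-o(1))N$. ∎

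**A.4 Proof of Theorem 4.** For any fixed dwell time, the bound $R\le2^{N^3}$ gives $MT\le N^3$. For the lower bound, we use three published results.

- There are $2^{(1-o(1))n^2}$ threshold functions of $n$ binary variables (Zuev, 1989).
- A threshold function $f$ of $0/1$ variables is determined by its Chow parameters. These are the number of inputs $s$ with $f(s)=1$ and, for each $j$, the number of those inputs with $s_j=1$ (Chow, 1961).
- Suppose a function of $K$ independent bits changes by at most 1 when one bit changes. Then it exceeds its mean by $a$ or more with probability at most $\exp(-2a^2/K)$, and the same bound holds for downward deviations (McDiarmid, 1989).

Fix $0<\varepsilon<1$.

*Memory units.* Place $n$ units on a square grid with side $\lceil\sqrt n\rceil$. Every row has a control line $\rho$, every column has a line $\kappa$, and there is one global line $\gamma$. Each line is the difference of two $0/1$ units.

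Assign to memory unit $i$ an arbitrary threshold function $f_i=\operatorname{sign}h_i$ of the other $n-1$ memory units. We choose the affine function $h_i$ so that $0<|h_i|<1$ on all states. The update is

$$x_i(t+1)=\operatorname{sign}\big(4x_i+2\rho_{{\rm row}(i)}+2\kappa_{{\rm col}(i)}+\gamma+h_i(x)\big). \tag{A.5}$$

When all lines are zero, the memory keeps its state. Three operations are available.

1. *Write.* Set the row line of $i$, its column line, and $\gamma$ to the desired value $\pm1$ for one step. Unit $i$ takes that value, because $5>4+|h_i|$. Every other unit $j$ keeps its state, because $3+|h_j|<4$.
2. *Evaluate.* Write $-1$ to unit $i$. Then set its row and column lines to 1 for one step, with $\gamma=0$. Its total input is $h_i(x)$, so it takes the value $f_i(x)$. The other units keep their states.
3. *Read.* One additional unit compares the number of active memory units with a number held in binary by the controller. Repeated comparisons give the exact count. To read unit $i$, count, write $-1$ to it, count again, and restore it.

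*The controller.* We control these operations by a Turing machine with $O(\log n)$ work tape. One step of the machine is computed by a layered circuit of size $(\log n)^{O(1)}$ and depth $D\ge2$. We close this circuit into a loop as in section A.2, and we treat the comparing unit as a member of layer 1.

A ring of $D$ units marks the layer that holds the current configuration. Each unit of a control line is a conjunction of the ring unit for layer 0 with command and address bits in that layer. The contents of unmarked layers therefore issue no commands, and they never mix with the marked layer.

The machine writes output bits into $M$ buffer latches. A common pulse copies them to $M$ visible latches. The whole network has $n+O(\sqrt n+M)$ units, so we may take $n=(1-o(1))N$.

*A table.* Reserve $\lceil\varepsilon n\rceil$ memory units, and put $n'=\lfloor(n-1)/2\rfloor$. For a reserved unit $i$, let $s_1,\dots,s_{n-1}$ be the $0/1$ values of the other memory units. Choose $h_i$ to be a small positive multiple of

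$$\sum_{j=1}^{n'}u_{ij}s_j-\sum_{k=1}^{n'}2^{n'-k}s_{n'+k}+\tfrac12,$$

where the $u_{ij}$ are $n'$-bit integers. The controller can find any digit of any $u_{ij}$ in polynomial time by the comparisons of algorithm 1, using the memory itself as the register. This provides a table of at least $\varepsilon n^3/5$ arbitrary bits.

*A code for threshold functions.* A threshold function $f$ of $n-1$ variables has $n$ Chow parameters, each less than $2^n$. Let $g=2\lceil\log n\rceil$, and take the first $r=\lceil n/(g-1)\rceil$ primes above $2^{g-1}$. For large $n$, they are all below $2^g$, and their product exceeds $2^n$.

Let $\chi(f)$ list the residues of all Chow parameters modulo all these primes, with $g$ bits per residue. Its length is

$$K=nrg=(1+o(1))n^2 .$$

By Chow's theorem and the Chinese remainder theorem, $\chi$ is injective. By Zuev's theorem, its image $\mathcal C\subseteq\{0,1\}^K$ has $2^{K-o(K)}$ elements.

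The controller can compute any bit of $\chi(f_i)$ in one *sweep*. It finds the relevant prime by trial division. It then runs the other $n-1$ memory units through all their states by binary counting, stopping at the overflow. At each state it evaluates $f_i$ and updates the relevant count modulo the prime. This uses $O(\log n)$ bits of work tape.

*Representing an arbitrary target.* Consider any string of $L=(n-\lceil\varepsilon n\rceil)K$ bits. Cut it into blocks $y^i$ of length $K$, one for each unreserved memory unit.

Let $\Delta$ be the Hamming distance from a uniformly random $K$-bit string to $\mathcal C$. McDiarmid's inequality gives

$$2^{-o(K)}=\Pr(\Delta=0)\le\exp\big(-2(\mathbb E\Delta)^2/K\big),$$

so $\mathbb E\Delta=o(K)$. For any fixed $\eta>0$ and large $n$, it then gives $\Pr(\Delta>\eta K)\le\exp(-\eta^2K)$.

Choose a mask $\zeta\in\{0,1\}^K$ uniformly at random. Each $y^i\oplus\zeta$ is uniform, and there are at most $n$ blocks. By a union bound, some mask puts all of them within distance $\eta K$ of $\mathcal C$. We can therefore choose the functions $f_i$ so that

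$$y^i=\zeta\oplus\chi(f_i)\oplus e^i, \tag{A.6}$$

where each correction $e^i$ has at most $\eta K$ ones.

To store the corrections, concatenate them and cut the result into segments of length $\lceil1/\eta\rceil$. For each segment, list the positions of its ones, each preceded by a flag 1, and end the list with a flag 0. This takes $O(\eta\log(1/\eta)L)$ bits. If $\eta$ is small enough in terms of $\varepsilon$, the list and the mask both fit into the table. The controller recovers any correction bit in polynomial time by scanning the list.

*Timing.* For each target bit, the controller looks up one mask bit and one correction bit, performs one sweep, and combines the results by equation A.6. After every $M$ bits, it copies the buffer to the visible units.

Each iteration of a sweep, and the work between two sweeps, takes a polynomial number of machine steps, with a bound that does not depend on the target. A step counter of $O(\log n)$ bits pads each of them to exactly that bound. The visible units are then rewritten at equal intervals $\tau=M2^nn^{O(1)}$, and $\tau$ is the same for all targets. We take the state just after the first rewriting as the initial state.

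Every target of length $\lfloor L/M\rfloor=(1-\varepsilon-o(1))N^3/M$ is thus produced with dwell time $\tau$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎
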